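\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\begin{document}

\title{Private Variables Act as Inertia: Sharp Curvature Thresholds for Partial-consensus Optimization over Directed Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the recurrent neural network of Xia et al.\ for partial-consensus optimization, private variables enter the coupling matrix only as zero rows and columns. We ask whether they are as harmless as this suggests. Under directed communication they are not: a private variable acts as a mass that no gain can remove. Using this fact, we find for every strongly connected weight-balanced digraph the exact curvature up to which the high-gain network solves all convex quadratic problems. The threshold is also exact for all smooth convex costs on normal, three-agent and nearly undirected digraphs. For a normal Laplacian it has a closed form and no gain can exceed it; on the directed ring of $N$ agents it is $2\tan^2(\pi/N)$. With local set constraints no threshold survives: for every nonsymmetric Laplacian and every gain, two shared variables and one private variable can make the network diverge with all costs equal to zero.
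\end{abstract}

\begin{IEEEkeywords}
Decentralized-partial-consensus optimization, recurrent neural networks (RNNs), directed graphs, circle criterion, instability.
\end{IEEEkeywords}

\section{Introduction}

In distributed optimization, agents minimize a sum of local costs while talking only to their neighbors. The continuous-time primal--dual flow of \cite{we} and the interconnected recurrent neural networks (RNNs) of \cite{lyw} have a useful property: on an undirected graph, their gains can be chosen without knowing the costs.

Xia et al.\ \cite{xia} extended these networks to decentralized-partial-consensus optimization (DPCO), in which the agents agree on some coordinates and keep the others private. They pad the Laplacian with zero rows and columns, which leaves its nonzero spectrum unchanged, and they choose the gain from that spectrum alone. This suggests that private coordinates have no influence on stability. Their proof uses the symmetry of the Laplacian, but the network makes sense on any weight-balanced digraph. We ask what the private coordinates do there, and exactly which problems the network can still solve.

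For ordinary consensus on digraphs, Gharesifard and Cort\'es \cite{gc} gave an example in which the flow diverges. They restored convergence for smooth convex costs with a parameter that depends on the Lipschitz constant of the gradients, and they left nonsmooth costs and constraints for future work. Further sufficient conditions appear in \cite{kia,jane}, and recently in \cite{lal}, where the flow is treated as a Lur'e system. The necessary spectral condition in \cite[Lemma 5.1]{gc} comes from zero costs and disappears when the parameter is large. To our knowledge, matching necessary and sufficient conditions over a class of convex costs have not been given.

The contributions are as follows.
\begin{enumerate}
\item We show that a private coordinate can add any mass to its owner, at a price in curvature that vanishes as the gain grows. This yields the exact high-gain curvature threshold for quadratic costs on every strongly connected weight-balanced digraph, once there are four shared coordinates and two private ones per agent. It is finite exactly when the Laplacian is nonsymmetric.
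\item We prove that the same threshold is exact for all smooth convex costs on normal, three-agent and nearly undirected digraphs. In the normal case it is optimal over all gains, and one shared coordinate and one private coordinate per agent attain it. On the remaining digraphs we obtain only upper and lower bounds for nonquadratic costs.
\item We show that on every nonsymmetric digraph no gain works for all convex costs, and that with local constraints no bound on the costs helps.
\end{enumerate}

The sufficiency proof uses the classical circle criterion \cite{khalil} together with cocoercivity, which is also the tool of \cite{gc}. The main new step is the converse. Its mechanism is analogous to flutter in mechanical systems with nonsymmetric stiffness \cite{kir}. The spectral expression that we obtain in the normal case occurred earlier in a different problem, second-order consensus \cite{ycc}.

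Section II introduces three constants of a digraph. Section III proves the convergence and divergence theorems. Section IV gives examples in closed form, and Section V concludes.

\section{Preliminaries}

\subsection{Notations}

The imaginary unit is $\ii$, the conjugate transpose is $A^*$, the all-ones vector is $\one$, and $P_\Omega$ is the projection onto a closed convex set $\Omega$. We identify $\mathbf C^m$ with $\mathbf R^{2m}$ when convenient. The numerical range $\{w^*Aw:\|w\|=1\}$ of a complex matrix is convex by the Toeplitz--Hausdorff theorem. The \emph{curvature} of a differentiable convex function $F$ is the Lipschitz constant of $\nabla F$. If it is at most $\ell$, then \cite{bh}
\begin{equation}\label{coco}
\langle\nabla F(x)-\nabla F(x'),x-x'\rangle\ge\ell^{-1}\|\nabla F(x)-\nabla F(x')\|^2.
\end{equation}

\subsection{The partial-consensus matrix of a digraph}

There are $N\ge2$ agents. Agent $i$ holds $x_i=col[u_i,v_i]$, where $u_i\in\mathbf R^n$ is shared and $v_i\in\mathbf R^{m_i}$ is private. Put $x=col[x_1,\dots,x_N]$. The following assumption is in force throughout.

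\begin{assumption}\label{as}
$L$ is the Laplacian of a strongly connected, weight-balanced digraph.
\end{assumption}

Thus $L\one=L^T\one=0$, and $L$ maps $\V=\{w\in\mathbf C^N:\one^Tw=0\}$ to itself. Let $L_\circ$ be the restriction of $L$ to $\V$. The smallest eigenvalue $a_0$ of its symmetric part is positive. We have
\[
(L^2)_{ii}=L_{ii}^2+\textstyle\sum_{j\ne i}L_{ij}L_{ji}>0 .
\]
Also, $L^2$ is symmetric only if $L$ is. Indeed, symmetry of $L^2$ says that $X=L_\circ-L_\circ^T$ solves $L_\circ X+XL_\circ^T=0$, and this Lyapunov equation has only the zero solution.

The partial-consensus matrix $K$ of \cite{xia} is given by
\[
(Kx)_i=col\big[\textstyle\sum_jL_{ij}u_j,\ 0\big].
\]
Its kernel is $\{x:u_1=\dots=u_N\}$. Let $\Pi$ be the orthogonal projector onto this kernel and $\Pi^\perp=I-\Pi$. Then $K\Pi=\Pi K=0$, and $K$ acts as $L_\circ\otimes I_n$ on the range of $\Pi^\perp$.

\subsection{Three constants of a digraph}

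For $\re s\ge0$, define on $\V$
\[
R(s)=(sI+L_\circ)^{-1},\qquad T(s)=R(0)-R(s).
\]
Then $\re w^*R(s)w\ge0$ and $\|R(s)\|\le1/a_0$. For $s\neq0$ we have $T(s)=(L_\circ+L_\circ^2/s)^{-1}$. Let $W(\omega)$ be the numerical range of $T(\ii\omega)$, and set
\begin{align*}
\rho&=\sup\{-\re\zeta:\ \omega>0,\ \zeta\in W(\omega)\},\\
\rho_+&=\sup\{-\re\zeta:\ \omega>0,\ \zeta\in W(\omega),\ \im\zeta\ge0\},\\
\rho_0&=\max_k\frac{(\im k)^2}{|k|^2\re k},
\end{align*}
where $k$ runs over the eigenvalues of $L_\circ$. For $z\in\V$ put $p=z^*Lz$ and $q=z^*L^2z$. We shall use the condition
\begin{equation}\label{S}
\re q>0\ \text{ and }\ \re(p\bar q)>0\quad\text{for all }z\in\V\setminus\{0\}.
\end{equation}

\begin{lemma}\label{const}
The following statements hold.
\begin{enumerate}
\item Each $W(\omega)$, $\omega>0$, contains a point with $\im\zeta>0$.
\item $\rho_0\le\rho_+\le\rho\le1/a_0$, and $\rho_0=\rho$ if $L$ is normal.
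\item $\rho_+>0$ if and only if $L\ne L^T$.
\item Condition (\ref{S}) implies $\rho_+=\rho$. It holds whenever $N=3$, and in a neighborhood of every symmetric Laplacian satisfying Assumption \ref{as}.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
Every $w\in\V$ equals $(\ii\omega I+L)Lz$ for a unique $z\in\V$. Then $T(\ii\omega)w=\ii\omega z$, and
\begin{equation}\label{zeta}
\zeta:=w^*T(\ii\omega)w=\omega^2\bar p+\ii\omega\bar q .
\end{equation}

1) Take $z=col[1,0,\dots,0]-\one/N$. Then $p=L_{11}$ and $q=(L^2)_{11}$, so $\im\zeta>0$.

2) The bounds on $R$ give $\rho\le1/a_0$. Since $T(0)=0$, part 1) gives $\rho_+\ge0$. For a unit eigenvector with eigenvalue $k=a-\ii b$,
\[
-\re\zeta=\frac{a}{a^2+(\omega-b)^2}-\frac a{|k|^2}\le\frac{b^2}{a|k|^2}.
\]
If $b>0$, equality holds at $\omega=b$, where $\im\zeta=b/|k|^2>0$. Hence $\rho_0\le\rho_+$. If $L$ is normal, $W(\omega)$ is the convex hull of the points given by eigenvectors, so $\rho\le\rho_0$.

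3) If $L=L^T$, then $\rho=\rho_0=0$. Otherwise $L_\circ^2$ is real and nonsymmetric, so its numerical range contains a pair of nonreal conjugate points. By the proof of 1) it also contains a positive number. By convexity, some $z$ has $\re q>0>\im q$. For small $\omega$, (\ref{zeta}) gives $\re\zeta<0<\im\zeta$.

4) Assume (\ref{S}) and $\re\zeta<0$. If $\im p\le0$, then $\im\zeta=\omega\re q-\omega^2\im p>0$. If $\im p>0$, taking the imaginary part of $p\zeta$ gives
\[
\re p\,\im\zeta=\omega\re(p\bar q)-\im p\,\re\zeta>0 .
\]
So $\im\zeta>0$ in both cases, and $\rho_+=\rho$. Condition (\ref{S}) is open, and it holds when $L=L^T$ because then $p,q>0$.

Let $N=3$. A balanced digraph on three nodes is an undirected graph plus $\kappa\ge0$ times a directed triangle. Hence, in a real orthonormal basis,
\[
L_\circ=\begin{bmatrix}a_0&b\\-b&a_1\end{bmatrix},\quad a_1\ge a_0\ge\tfrac32\kappa,\quad |b|=\tfrac{\sqrt3}2\kappa .
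\]
For unit $z$, the Cayley--Hamilton theorem gives $q=(a_0+a_1)p-a_0a_1-b^2$. Thus $\re q\ge a_0^2-b^2>0$, and $\re(p\bar q)=\re p\,\re q+(a_0+a_1)(\im p)^2>0$.
\end{IEEEproof}

\section{Main Results}

We consider the DPCO problem
\begin{equation}\label{P}
\min F(x)=\sum_{i=1}^Nf_i(x_i)\quad s.t.\quad u_i=u_j,\ \ x_i\in\Omega_i,
\end{equation}
with differentiable convex $f_i$ and closed convex $\Omega_i$. With $\Omega=\prod_i\Omega_i$, the RNNs of \cite{xia} read
\begin{equation}\label{A}
\left\{\begin{aligned}
\dot x&=\alpha\big[P_\Omega\big(x-\nabla F(x)-K\lambda-Kx\big)-x\big],\\
\dot\lambda&=Kx .
\end{aligned}\right.
\end{equation}
We omit the inequality constraints of \cite{xia}, which amounts to taking them identically inactive. For symmetric $L$, the gain used there is $\alpha=2(\|K\|+1)$. We allow any $\alpha>0$.

Let $\mathcal F_\ell$ be the class of problems (\ref{P}) that have a solution, have no set constraints, and have costs of curvature at most $\ell$. Let $\mathcal Q_\ell\subset\mathcal F_\ell$ be the subclass with quadratic costs. Algorithm (\ref{A}) \emph{solves} a class if, for every problem in it, every trajectory converges and the limit of $x$ is a solution.

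Suppose there are no set constraints and $\nabla F(x)=Hx$. For $s\ne0$, the function $e^{st}(\hat x,K\hat x/s)$ satisfies (\ref{A}) if and only if
\begin{equation}\label{mode}
H\hat x+\big(sI/\alpha+K+K^2/s\big)\hat x=0 .
\end{equation}
If $\hat x\ne0$ and $\re s>0$, we speak of a \emph{growing mode}. Its real or imaginary part is a trajectory along which $x$ diverges exponentially. A growing mode persists when a small multiple of $\|x_i\|^2$ is added to each cost. So in the examples of growing modes below, the costs can be made strongly convex. We write
\[
G(s)=sI/\alpha+L+L^2/s .
\]

\subsection{Convergence below the threshold}

Let $\alpha>4$, and let $0<r_1<r_2$ be the roots of $r^2-\alpha r+\alpha$. Then $\alpha sG(s)=(sI+r_1L)(sI+r_2L)$, so the inverse of $G(s)$ on $\V$ is
\begin{equation}\label{Ta}
T_\alpha(s)=\gamma\big[R(s/r_2)-R(s/r_1)\big],\quad\gamma=(1-4/\alpha)^{-1/2}.
\end{equation}
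Define $\rho_\alpha$ like $\rho$, with $T_\alpha$ in place of $T$. Then $0\le\rho_\alpha\le\gamma/a_0$.

\begin{lemma}\label{circle}
If $\alpha>4$ and $\ell\rho_\alpha<1$, then Algorithm (\ref{A}) solves $\mathcal F_\ell$.
\end{lemma}

\begin{IEEEproof}
The vector field is globally Lipschitz, so trajectories exist for all time. Let $x^\star$ be a solution. Then $\Pi\nabla F(x^\star)=0$, so $K\lambda^\star=-\nabla F(x^\star)$ for some $\lambda^\star$ in the range of $\Pi^\perp$. Put
\begin{gather*}
w=\nabla F(x)-\nabla F(x^\star),\qquad e=\Pi x-x^\star,\\
y=\Pi^\perp x,\qquad\tilde\lambda=\Pi^\perp\lambda-\lambda^\star .
\end{gather*}
The component $\Pi\lambda$ is constant, and
\[
\dot e=-\alpha\Pi w,\quad \dot y=-\alpha(Ky+K\tilde\lambda+\Pi^\perp w),\quad\dot{\tilde\lambda}=Ky .
\]
The linear system for $(y,\tilde\lambda)$ has eigenvalues $-r_1k$ and $-r_2k$, with $k$ an eigenvalue of $L_\circ$, so it is exponentially stable. Its transfer function from $\Pi^\perp w$ to $y$ is $-T_\alpha\otimes I_n$.

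Let $y_0$ be its free response, and let $J(t)^2=\int_0^t\|w\|^2$. Causality and Parseval's identity, applied to $w$ cut off at time $t$, give
\[
\textstyle\int_0^t\langle w,y\rangle\le\rho_\alpha J(t)^2+\|y_0\|_{L^2}J(t).
\]
By (\ref{coco}), $\langle w,e+y\rangle\ge\|w\|^2/\ell$. Since $\langle w,e\rangle=-\frac1{2\alpha}\frac d{dt}\|e\|^2$, we obtain
\[
\Big(\frac1\ell-\rho_\alpha\Big)J(t)^2+\frac{\|e(t)\|^2}{2\alpha}\le\|y_0\|_{L^2}J(t)+\frac{\|e(0)\|^2}{2\alpha}.
\]
Hence $w\in L^2$ and $e$ is bounded. By stability, $y$ and $\tilde\lambda$ lie in $L^2$ and tend to zero. The state and its derivative are therefore bounded, so $w$ is uniformly continuous and $w\to0$.

Let $\bar x$ be a cluster point of $x(t)$. Then $K\bar x=0$ and $\nabla F(\bar x)=\nabla F(x^\star)$, so $\bar x$ is a solution. Moreover,
\[
\frac d{dt}\frac{\|\Pi x-\bar x\|^2}{2\alpha}=-\langle w,x-\bar x\rangle+\langle w,y\rangle\le\|w\|\,\|y\| .
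\]
The right side is integrable, so $\|\Pi x-\bar x\|$ has a limit, which must be zero.
\end{IEEEproof}

\begin{theorem}\label{conv}
For all sufficiently large $\alpha$, depending only on $L$ and $\ell$, Algorithm (\ref{A}) solves
\begin{enumerate}
\item the class $\mathcal F_\ell$, if $\ell\rho<1$;
\item the class $\mathcal Q_\ell$, if $\ell\rho_+<1$.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
We begin with a compactness observation. Suppose that, along a sequence $\alpha\to\infty$, there are $\omega_\alpha>0$ and points $\zeta_\alpha$ in the numerical range of $T_\alpha(\ii\omega_\alpha)$ with $\re\zeta_\alpha\le-1/\ell$. Put $\tau_\alpha=\omega_\alpha/r_1$. By (\ref{Ta}), $1/\ell\le\gamma\|R(\ii\tau_\alpha)\|$, so $\tau_\alpha$ is bounded. Since $\gamma\to1$ and $r_1/r_2\to0$, a subsequence of $\zeta_\alpha$ converges to a point of $W(\tau)$ for some $\tau\geq0$. Here $\tau>0$, because $T(0)=0$.

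1) If $\ell\rho_\alpha\ge1$, the supremum $\rho_\alpha$ is attained, since $T_\alpha(\ii\omega)$ vanishes at $0$ and $\infty$. If this happened for arbitrarily large $\alpha$, the observation would give $\ell\rho\ge1$. So Lemma \ref{circle} applies for large $\alpha$.

2) Fix $\alpha>4$ and a problem in $\mathcal Q_\ell$ that is not solved. After translating by an equilibrium, $\nabla F(x)=Hx$ with $0\preceq H\preceq\ell I$. Let $\mathcal N=\ker H\cap\ker K$. The component of $x$ in $\mathcal N$ and the component $\Pi\lambda$ are constant and do not affect the other components. So we restrict the system to $\mathcal N^\perp\times\operatorname{range}K$.

Replace $H$ by $\theta H$, $0<\theta\le1$. Zero is not an eigenvalue of the restricted system: $Kx=0$ and $\theta Hx+K\lambda=0$ imply $x^THx=0$, hence $x=0$ and $\lambda=0$. By Lemma \ref{circle} the system is exponentially stable for small $\theta$, and by hypothesis it is not for $\theta=1$. Hence for some $\theta$ it has an eigenvalue $\ii\omega$ with $\omega>0$.

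Let $\hat x\ne0$ be the $x$-part of an eigenvector, and put $w=\theta H\hat x$ and $w_\perp=\Pi^\perp w$. By (\ref{mode}),
\[
\hat x=-\big(T_\alpha(\ii\omega)\otimes I_n\big)w_\perp+\ii(\alpha/\omega)\Pi w ,
\]
so $w\ne0$. The number $w^*\hat x$ is real and at least $\|w\|^2/\ell$. Therefore $\zeta=w_\perp^*(T_\alpha(\ii\omega)\otimes I_n)w_\perp$ satisfies
\[
\re\zeta\le-\|w\|^2/\ell,\qquad\im\zeta=(\alpha/\omega)\|\Pi w\|^2\ge0 .
\]
By convexity, $\zeta/\|w_\perp\|^2$ lies in the numerical range of $T_\alpha(\ii\omega)$. If this happened for arbitrarily large $\alpha$, the observation would give $\ell\rho_+\ge1$.
\end{IEEEproof}

\subsection{Divergence above the threshold}

Regard $u_i$ as a velocity and $\nabla_uf_i$ as a force. Then $G(s)$ consists of masses $1/\alpha$, dampers $L$ and springs $L^2$, and a high gain makes the masses small. The next lemma shows that a private coordinate can add any mass $1/d$ again, attached through a damper $1/c$.

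\begin{lemma}\label{mass}
Let $s\neq0$ and $u,\varphi\in\mathbf C^m$ with $\varphi\ne0$. Suppose that
\[
\varphi^*u/\|\varphi\|^2=c+d/s,\qquad c,d>0 .
\]
Write $\varphi=\phi e$ with $\phi\in\mathbf C$ and $\|e\|=1$. The convex quadratic
\begin{equation}\label{cost}
f(u',v')=\frac1{2c}\big|e^*u'+\sqrt{d/\alpha}\,v'\big|^2
\end{equation}
on $\mathbf C^m\times\mathbf C$ has curvature $(1+d/\alpha)/c$, and there is $v\in\mathbf C$ with $\nabla f(u,v)=col[\varphi,-sv/\alpha]$.
\end{lemma}

\begin{IEEEproof}
The gradient is the complex-linear map
\[
(u',v')\mapsto c^{-1}\big(e^*u'+\sqrt{d/\alpha}\,v'\big)\,col\big[e,\sqrt{d/\alpha}\big],
\]
whose norm is $(1+d/\alpha)/c$. We have $e^*u=(c+d/s)\phi$. With $v=-\sqrt{\alpha d}\,\phi/s$, this gives $e^*u+\sqrt{d/\alpha}\,v=c\phi$, and the claim follows.
\end{IEEEproof}

To build a mode, we may thus choose the shared amplitudes $u_i$ freely, put $\varphi_i=-\sum_jG_{ij}(s)u_j$, and check the hypothesis of Lemma \ref{mass} for each agent. Then (\ref{mode}) holds. Unused coordinates get zero amplitude and do not enter the costs. If $m=1$ we can take $e=1$. The real and imaginary parts then decouple, so one real shared coordinate and one real private coordinate per agent suffice.

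\begin{theorem}\label{div}
The following statements hold.
\begin{enumerate}
\item Let $n\ge4$, all $m_i\ge2$, and $\ell\rho_+>1$. For every sufficiently large $\alpha$, some problem in $\mathcal Q_\ell$ has a growing mode.
\item Let $n\ge1$, all $m_i\ge1$, and $\ell\rho_0\ge1$. For no $\alpha>0$ does Algorithm (\ref{A}) solve $\mathcal Q_\ell$. For every $\alpha\ge4$, some problem in $\mathcal Q_\ell$ with identical costs has a growing mode.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
1) By Lemma \ref{const}-1) and convexity, there are $\omega>0$ and a unit vector $w\in\V$ such that $w^*T(\ii\omega)w$ has real part below $-1/\ell$ and positive imaginary part. These conditions are open. So we may assume that every $w_i\ne0$, and choose $s$ near $\ii\omega$ with $\re s>0$ such that
\[
\xi:=-w^*T(s)w=c+d/s,\qquad c>1/\ell,\quad d>0 .
\]
Put $z=-T(s)w$, so that $w^*z=\xi$. This is the hypothesis of Lemma \ref{mass} for infinite gain, but only summed over the agents. We use a second, nearly agreed coordinate to spread it among them.

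The numbers $\eta_i=\xi|w_i|^2-\bar w_iz_i$ sum to zero. Hence $y=-T(s)\bar\eta$ is defined. For $t>0$ let
\[
u_i=col[z_i,\ t+y_i/t]\in\mathbf C^2 .
\]
Since $L\one=0$,
\[
\varphi_i=-\textstyle\sum_jG_{ij}(s)u_j=col[w_i,\ \bar\eta_i/t]-(s/\alpha)u_i .
\]
As $\alpha\to\infty$ with $t$ fixed,
\[
\xi_i:=\frac{\varphi_i^*u_i}{\|\varphi_i\|^2}\longrightarrow\frac{\xi|w_i|^2+\eta_iy_i/t^2}{|w_i|^2+|\eta_i|^2/t^2}.
\]
The right side tends to $\xi$ as $t\to\infty$. Fix a large $t$. Then for all large $\alpha$ we have $\xi_i=c_i+d_i/s$ with $(c_i,d_i)$ so close to $(c,d)$ that $c_i,d_i>0$ and $(1+d_i/\alpha)/c_i<\ell$. Lemma \ref{mass} with $m=2$ supplies the costs.

2) Choose an eigenvalue $k=a-\ii b$, $b>0$, with $\ell_k:=a|k|^2/b^2=1/\rho_0\le\ell$. Let $u\in\V$ be an eigenvector, and put $g(s)=s/\alpha+k+k^2/s$. Then $\varphi_i=-g(s)u_i$. So all agents can use the same cost (\ref{cost}), with $e=1$, as soon as $-1/g(s)=c+d/s$ with $c,d>0$. An agent with $u_i=0$ takes $v_i=0$.

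We have $-g(\ii\omega)=X+\ii Y$, where
\[
X=a\Big(\frac{2b}\omega-1\Big),\qquad Y=b+\frac{a^2-b^2}\omega-\frac\omega\alpha .
\]
If $X,Y>0$, then $s=\ii\omega$ gives
\begin{equation}\label{cd}
c=\frac X{X^2+Y^2},\qquad d=\frac{\omega Y}{X^2+Y^2},
\end{equation}
and the curvature of the cost is
\[
h(\omega)=(X^2+Y^2+\omega Y/\alpha)/X .
\]

Suppose first that $\alpha>4b^2/|k|^2$, which includes all $\alpha\ge4$. We claim that $X,Y>0$ and $h<\ell_k$ for some $\omega\in[b,2b)$. On this interval $0<X\le a$. If $Y(b)=a^2/b-b/\alpha$ is positive, then
\begin{equation}\label{hb}
h(b)=a+aY(b)/b=\ell_k-a/\alpha .
\end{equation}
Otherwise $Y(b)\le0<Y(2b)=|k|^2/(2b)-2b/\alpha$. Let $\omega_1$ be the last zero of $Y$ in $[b,2b)$. As $\omega\downarrow\omega_1$, we have $Y>0$ and $h(\omega)\to X(\omega_1)\le a<\ell_k$. This proves the claim. The inequalities $c,d>0$ and $(1+d/\alpha)/c<\ell_k$ persist when $s$ moves slightly into the right half-plane, which gives a growing mode.

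Now suppose that $\alpha\le4b^2/|k|^2$, and take zero costs. Write $k=|k|e^{-\ii\vartheta}$ and $\sqrt\alpha/2=\cos\psi$ with $\vartheta,\psi\in(0,\pi/2)$. Then $\cos\psi\le\sin\vartheta$, so $\psi+\vartheta\ge\pi/2$. The root $s=-\sqrt\alpha\,e^{-\ii\psi}k$ of $g$ is nonzero and has $\re s\ge0$, so the corresponding mode does not converge.
\end{IEEEproof}

Lemma \ref{const} and Theorems \ref{conv} and \ref{div} now give the exact thresholds.

\begin{corollary}\label{cor}
The following statements hold.
\begin{enumerate}
\item Let $n\ge4$ and all $m_i\ge2$. Algorithm (\ref{A}) solves $\mathcal Q_\ell$ for all large gains if $\ell\rho_+<1$, and fails for all large gains if $\ell\rho_+>1$. The threshold $1/\rho_+$ is finite if and only if $L\ne L^T$.
\item In the same dimensions, the same holds for $\mathcal F_\ell$ if $L$ is normal or satisfies (\ref{S}). This covers all three-agent digraphs and a neighborhood of each undirected graph.
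\item Let $L$ be normal, $n\ge1$ and all $m_i\ge1$. There is a gain for which Algorithm (\ref{A}) solves $\mathcal F_\ell$ if and only if
\[
\ell<\min_{\im k\ne0}\frac{|k|^2\re k}{(\im k)^2}.
\]
\end{enumerate}
\end{corollary}

\begin{remark}\label{spare}
At high gain, spare shared coordinates can imitate private ones. In the proof of Theorem \ref{div}-1), replace the private pair of agent $i$ by a shared pair on which only $f_i$ depends. The response $\alpha/s$ of that pair becomes $g_i=[G(s)^{-1}]_{ii}=\alpha/(Ns)+O(1)$. For large $\alpha$ we can still write $\xi_i=c_i+\tau_ig_i$, with $c_i$ close to $c$ and $0<\tau_i=O(1/\alpha)$. The cost (\ref{cost}), with $c_i$ for $c$ and $\tau_i$ for $d/\alpha$, then gives the mode. So parts 1) and 2) of Corollary \ref{cor} also hold for ordinary consensus when $n\ge2N+4$.
\end{remark}

\begin{remark}\label{gcr}
The flow of \cite{gc} is $\dot x=-\nabla F-\nu Kx-Kz$, $\dot z=Kx$, with no private coordinates. Substituting $z=\nu\lambda$ and rescaling time turns it into (\ref{A}) with gain $\nu^2$ and cost $F/\nu$. As $\nu\to\infty$, \cite[Theorem 5.4]{gc} guarantees convergence up to curvature $(1+o(1))\nu a_0/2$. For $L\neq L^T$, Theorem \ref{conv} raises this to $(1+o(1))\nu/\rho$. This is at least twice as large, and it is optimal in the cases covered by Remark \ref{spare}.
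\end{remark}

\subsection{Arbitrary gains and local constraints}

Theorem \ref{div} leaves two questions. Could a moderate gain solve all convex problems on some nonnormal digraph? Does a curvature bound still help when there are set constraints? With two shared coordinates, both answers are negative.

\begin{theorem}\label{rigid}
Let $L\ne L^T$, $n\ge2$ and $\alpha>0$. Let $j$ be an index for which the $j$th row and the $j$th column of $L^2$ differ.
\begin{enumerate}
\item Some unconstrained problem with strongly convex quadratic costs has a growing mode, whatever the $m_i$ are.
\item If $m_j\ge1$, there are closed convex sets $\Omega_i$, each with $0$ in its interior, such that with $f_1=\dots=f_N=0$ the state $x$ is unbounded for a nonempty open set of initial conditions.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
Put $B=L^2$. Its $j$th row and column differ but share the entry $B_{jj}>0$, so they are linearly independent. Hence there is $\theta\in\mathbf R^N$ with
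\[
\beta:=(B\theta)_j(B^T\theta)_j<0,\qquad\chi:=\theta^TB\theta\ne0 .
\]
Let $D=\operatorname{diag}(\theta)$ and let $\epsilon>0$ be small. Let $y$ and $z$ collect the first and second shared coordinates of the agents. For $s=\epsilon\sigma$ and a diagonal matrix $C$, consider
\begin{equation}\label{sys}
G(s)y=\epsilon D\phi,\quad G(s)z=-\phi,\quad z-\epsilon Dy=\epsilon C\phi .
\end{equation}

For 1), take $C_{jj}=1$ and $C_{ii}=\epsilon$ for $i\ne j$. Then (\ref{sys}) is the mode equation (\ref{mode}) for the costs
\[
f_i=(z_i-\epsilon\theta_iy_i)^2/(2\epsilon C_{ii}).
\]

For 2), let $v_j$ denote one private coordinate of agent $j$, and let $\kappa>0$. Take first $\Omega_i=U_i$, where
\begin{align*}
U_i&=\{z_i=\epsilon\theta_iy_i\}\quad(i\ne j),\\
U_j&=\{z_j-\epsilon\theta_jy_j=\epsilon\sqrt{\kappa/\alpha}\,v_j\},
\end{align*}
and all other coordinates vanish on these subspaces. With $U=\prod_iU_i$ and zero costs, Algorithm (\ref{A}) is linear. It has the mode $e^{st}(\hat x,K\hat x/s)$ whenever $\hat x\in U$ and $(sI/\alpha+K+K^2/s)\hat x\in U^\perp$. With multipliers $\phi_i$, the private coordinate obeys $sv_j/\alpha=\epsilon\sqrt{\kappa/\alpha}\,\phi_j$. Eliminating $v_j$ gives (\ref{sys}) with $C_{jj}=\kappa/\sigma$ and $C_{ii}=0$ for $i\ne j$.

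In both cases, write $y=y_0\one+\epsilon^2\tilde y$ with $\tilde y\in\V$, and put $E=sG(s)=B+\epsilon\sigma L+\epsilon^2\sigma^2I/\alpha$. Eliminating $z$ turns (\ref{sys}) into
\begin{equation}\label{scaled}
\begin{aligned}
(\sigma^2/\alpha)y_0\one+E\tilde y&=\sigma D\phi,\\
E\big(y_0\theta+\epsilon^2D\tilde y+C\phi\big)&=-\sigma\phi .
\end{aligned}
\end{equation}
These are $2N$ linear equations in the $2N$ unknowns $(y_0,\tilde y,\phi)$. Their determinant is polynomial in $\epsilon$ and holomorphic in $\re\sigma>0$.

Set $\epsilon=0$ and $M=N/\alpha$. Then $E=B$, and $C_{jj}$ is the only nonzero entry of $C$. The second equation expresses $\phi$ through $y_0$ and $\phi_j$. Since $B$ is bijective on $\V$, the first equation has a unique solution $\tilde y$ exactly when $M\sigma^2y_0=\sigma\theta^T\phi$. So (\ref{scaled}) reduces to
\begin{align*}
(M\sigma^2+\chi)y_0+C_{jj}(B^T\theta)_j\phi_j&=0,\\
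(B\theta)_jy_0+(\sigma+C_{jj}B_{jj})\phi_j&=0 ,
\end{align*}
and its determinant vanishes exactly when
\begin{equation}\label{char}
(M\sigma^2+\chi)(\sigma+C_{jj}B_{jj})=C_{jj}\beta .
\end{equation}

In case 1), (\ref{char}) is a real cubic $\sum_la_l\sigma^l=0$ with $a_2a_1-a_3a_0=M\beta<0$. In terms of the roots, this quantity is $-a_3^2(\sigma_1+\sigma_2)(\sigma_1+\sigma_3)(\sigma_2+\sigma_3)$, which is nonnegative when all $\re\sigma_l\le0$. So some root has positive real part.

In case 2), (\ref{char}) reads $(M\sigma^2+\chi)(\sigma^2+\kappa B_{jj})=\kappa\beta$. If $\chi>0$, choose $\kappa=\chi/(MB_{jj})$. Then $M(\sigma^2+\chi/M)^2=\kappa\beta<0$, so $\sigma^2$ is not real and some root has positive real part. If $\chi<0$, choose $\kappa$ small. The left side is then below $\kappa\beta$ at $\sigma^2=-\chi/(2M)$ and tends to $+\infty$, so there is a positive root.

Thus at $\epsilon=0$ the determinant has an isolated zero in $\re\sigma>0$. By Hurwitz's theorem it has a zero there for all small $\epsilon>0$. A nonzero solution of (\ref{sys}) has $(y,z)\ne0$, because $\phi=-G(s)z$. This gives a mode with $\re s>0$, and proves 1) after a small strongly convex perturbation.

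To finish 2), let $\Omega_i$ be the sum of $U_i$ and the closed unit ball. Then $\|P_{\Omega_i}-P_{U_i}\|\le1$ everywhere. So the state $\xi=col[x,\lambda]$ obeys $\dot\xi=A\xi+\delta(t)$, where $\|\delta(t)\|\le\alpha\sqrt N$ and $A$ has an eigenvalue $s$ with $\re s>0$. For a unit left eigenvector $l$, the quantity $|l^*\xi|$ grows exponentially whenever $|l^*\xi(0)|>\alpha\sqrt N/\re s$. Then $x$ is unbounded, since otherwise $\lambda$ would grow at most linearly.
\end{IEEEproof}

The problems in Theorem \ref{rigid}-2) are convex and satisfy Slater's condition. So the symmetry behind the convergence theorem of \cite{xia} cannot be relaxed to any nonsymmetric $L$ satisfying Assumption \ref{as}. By Remark \ref{gcr}, part 1) also shows that on no such digraph can the parameter of \cite{gc} be chosen independently of the costs when $n\ge2$.

\section{Illustrative Examples}

\begin{example}
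Consider the directed ring $(Lu)_i=u_i-u_{i+1}$, with indices modulo $N\ge3$, and suppose that every agent has a private coordinate. The Laplacian is normal. Its eigenvalues are $k=1-e^{\ii\psi}$, with $\psi$ a multiple of $2\pi/N$, and $|k|^2\re k/(\im k)^2=2\tan^2(\psi/2)$. By Corollary \ref{cor}-3), some gain solves $\mathcal F_\ell$ if and only if
\[
\ell<2\tan^2(\pi/N).
\]
For $N=3$ the threshold is $6$. With $\alpha=16$, formulas (\ref{cd}) and (\ref{hb}) give the cost
\[
f_i(u,v)=\big(\sqrt{2977}\,u+\sqrt{47}\,v\big)^2/1024 ,
\]
of curvature $6-3/32$. For this cost, Algorithm (\ref{A}) has a periodic trajectory with $u_i(t)=\cos(\sqrt3\,t/2+2\pi i/3)$, on which the agents never agree.
\end{example}

\begin{example}
Keep the directed triangle and $n=1$, but remove the private coordinates. We show that for $\alpha\ge16$, Algorithm (\ref{A}) solves $\mathcal Q_\ell$ for \emph{every} $\ell$. The threshold $6$ is therefore caused by the private coordinates, and the hypothesis $n\ge2$ in Theorem \ref{rigid}-1) cannot be dropped.

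Let $H=\operatorname{diag}(h_1,h_2,h_3)\succeq0$ be the Hessian. If all $h_i\le1$, Lemma \ref{circle} applies, because $a_0=3/2$ and $\rho_\alpha\le\gamma/a_0<1$. So assume $h_1>1$. As in the proof of Theorem \ref{conv}, zero is not an eigenvalue once the constant $\Pi\lambda$ is removed.

Suppose that $(H+G(s))u=0$ with $u\ne0$, $s\ne0$ and $\re s\ge0$. Here $L^2=3L-3\Pi^\perp$, so
\[
\frac s{s+3}G(s)=\frac1\alpha\Big(s-\frac{3s}{s+3}\Big)I+L-\frac3{s+3}\Pi^\perp .
\]
Put $c=\re\frac s{s+3}\in(0,1)$. Multiply the mode equation by $\frac s{s+3}u^*$ and take real parts. Since $L+L^T=3\Pi^\perp$,
\begin{align*}
0&\ge c\,u^*Hu-(3c/\alpha)\|u\|^2+\big(\tfrac12+c\big)\|\Pi^\perp u\|^2\\
&\ge c\Big(|u_1|^2+\tfrac32\|\Pi^\perp u\|^2-\tfrac3{16}\|u\|^2\Big).
\end{align*}
The form $|u_1|^2+\frac32\|\Pi^\perp u\|^2$ has smallest eigenvalue $(5-\sqrt{17})/4>3/16$. This is a contradiction, so all modes decay.
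\end{example}

\section{Conclusions}

Private variables leave the nonzero spectrum of the partial-consensus matrix unchanged, but they give the agents inertia that the gain cannot remove. On a directed graph this limits the curvature that the network can tolerate. We have found the high-gain limit exactly for quadratic costs on all strongly connected weight-balanced digraphs. For smooth convex costs we have found it on normal, three-agent and nearly undirected ones. With local constraints, any asymmetry can cause divergence.

For smooth convex costs on a general digraph, we have shown only that the high-gain threshold lies between $1/\rho$ and $1/\rho_+$. We do not know whether $\rho=\rho_+$ always holds. If it does, quadratic costs are the worst case at high gain on every such digraph.

\end{document}
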